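\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\grad}{grad}
\let\div\relax
\DeclareMathOperator{\div}{div}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\LSI}{LSI}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Convergence Proof for the Riemannian Langevin Algorithm
on Products of Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Li and Erdogdu on the convergence,
in Kullback--Leibler divergence, of the Langevin algorithm on a product of
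spheres under a logarithmic Sobolev inequality. The idea is to write the
gradient step as a rotation. Rotations preserve both the volume and the heat
kernel, so the Riemannian error term that dominates the original analysis
does not arise. We recover the bound with the same rate and a slightly smaller
constant, and with no condition on the step size, the temperature, the
dimension or the initial distribution.
\end{abstract}

\tableofcontents

\section{Introduction}

Our subject is the problem of sampling from the Gibbs density
\begin{equation}
  \nu(x) = \frac{1}{\mathcal Z}\, e^{-\beta F(x)}
  \quad\text{on}\quad M = (S^d)^n \subset \R^{n(d+1)} ,
\end{equation}
for a possibly non-convex potential $F$ and an inverse temperature $\beta>0$.
This manifold is the feasible set of the Burer--Monteiro formulation of the
Max-Cut semidefinite program. With that application in mind, Li and Erdogdu
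\cite{LE} introduced a Langevin algorithm that alternates a geodesic gradient
step with an exact Brownian increment. Their main result
\cite[Theorem 2.4]{LE} bounds the Kullback--Leibler (KL) divergence of the
iterates from $\nu$, assuming a logarithmic Sobolev inequality (LSI).

In Euclidean space the corresponding bound is due to Vempala and Wibisono
\cite{VW}, who view one step as a diffusion with a frozen drift and
differentiate the KL divergence along it. Their argument was later streamlined
in \cite{CELSZ,BCESZ}, where the mean squared gradient is controlled by the
Fisher information instead of Talagrand's inequality.

On a manifold one must first decide how to freeze a drift, that is, how to
extend a single tangent vector to a vector field. The extension in \cite{LE}
is by parallel transport. Its divergence is nonzero and blows up at the cut
locus, and the resulting error term is estimated through stereographic
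coordinates, a series for the Wright--Fisher transition density, and a local
Poincar\'e inequality. Gatmiry and Vempala \cite{GV} study the same algorithm
on Hessian manifolds by means of the derivative of a stochastic flow, assuming
also that the Hessian of $F$ is Lipschitz. Other samplers on manifolds are
analyzed in \cite{WLP,CZS,KT,GBM}. We know of no later proof of the theorem
of \cite{LE} under its own hypotheses.

This paper gives such a proof. It has three parts.
\begin{enumerate}
  \item \textbf{Freezing by a rotation:} We extend the gradient to an
  infinitesimal rotation. This field is smooth and divergence free, and the
  KL divergence then evolves by the same formula as in Euclidean space.
  \item \textbf{Small steps:} The rotation depends on its base point in a
  Lipschitz way, with a dimension free constant. Hence the Euclidean error
  estimate applies.
  \item \textbf{Large steps:} When the step is too long for that estimate,
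  every heat kernel already satisfies the required bound, and therefore so
  does every iterate after the initial one.
\end{enumerate}

Section~\ref{sec:result} contains the assumptions and the statement, and
Section~\ref{sec:discussion} relates the argument to earlier work.
Section~\ref{sec:overview} outlines the proof, which is carried out in full
in Section~\ref{sec:proof}.

\section{The Algorithm and the Sampling Bound under LSI}
\label{sec:result}

We give $M$ the metric induced from $\R^{n(d+1)}$ and regard tangent vectors
as ambient vectors, so that $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are
Euclidean. The $i$-th block of a vector $x$ is $x^{(i)}\in\R^{d+1}$. The
symbols $d_g$, $\grad$, $\nabla^2$, $\div$ and $\Delta$ refer to the Riemannian
structure. Densities, and integrals written without a measure, are taken with
respect to the Riemannian volume. We abbreviate $G:=\grad F$.

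\begin{assumption}
\label{asm:smooth}
$F\in C^2(M)$, and $G$ is $K_2$-Lipschitz for some $K_2>0$. That is,
$|\nabla^2F[v,v]|\le K_2|v|^2$ for every tangent vector $v$.
\end{assumption}

This is the usual two-sided meaning of a Lipschitz gradient. The definition
printed in \cite{LE} omits the absolute value, but the two-sided bound is what
is used in Lemmas 7.4 and 7.5 there.

The KL divergence and the relative Fisher information of a density $\mu$ are
\begin{equation}
  H_\nu(\mu) := \int \mu\log\frac{\mu}{\nu}\,,
  \qquad
  I_\nu(\mu) := \frac1\beta\int \mu\,\Big|\grad\log\frac{\mu}{\nu}\Big|^2 ,
\end{equation}
where the factor $1/\beta$ follows the normalization of \cite{LE}. We set
$H_\nu=\infty$ for laws without a density.

\begin{assumption}
\label{asm:lsi}
The inequality $\LSI(\alpha)$ holds for some $\alpha>0$. That is,
$H_\nu(\mu)\le \frac{1}{2\alpha}I_\nu(\mu)$ for all probability densities
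$\mu\in C^1(M)$.
\end{assumption}

Let $p_t(x,y)$ be the heat kernel of $\partial_t=\frac1\beta\Delta$, which is
the transition density of standard Brownian motion over time $2t/\beta$. For
$t>0$ it is smooth, positive, symmetric and invariant under isometries. Let
$\gamma_t(x):=\exp_x(-tG(x))$ be the geodesic gradient step. The Langevin
algorithm with step size $\eta$ is the Markov chain
\begin{equation}
\label{eq:algorithm}
  X_0\sim\rho_0\,,\qquad
  X_{k+1}\mid X_k \;\sim\; p_\eta\big(\gamma_\eta(X_k),\,\cdot\,\big)\,,
\end{equation}
and $\rho_k$ denotes the law of $X_k$. To study a single step we let its
length vary. Given a law $\mu_0$, take
\begin{equation}
\label{eq:interpolation}
  Y_0\sim\mu_0\,,\qquad
  Y_t\mid Y_0\;\sim\; p_t\big(\gamma_t(Y_0),\,\cdot\,\big)\,,
\end{equation}
and write $\mu_t$ for the density of $Y_t$. If $\mu_0=\rho_k$, then
$\mu_\eta=\rho_{k+1}$.

With the notation $a\wedge b:=ab^\top-ba^\top$, let $A(x)$ be the block
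diagonal, skew-symmetric matrix whose blocks are
\begin{equation}
\label{eq:A}
  A^{(i)}(x) := G^{(i)}(x)\wedge x^{(i)}\,,\qquad i=1,\dots,n\,.
\end{equation}
The vector field $y\mapsto A(x)y$ will play the role of the gradient frozen
at $x$.

\begin{lemma}[De Bruijn's Identity with a Frozen Rotation]
\label{lm:debruijn}
Under Assumption~\ref{asm:smooth}, for all $t>0$,
\begin{equation}
\label{eq:debruijn}
  \partial_t H_\nu(\mu_t) = -I_\nu(\mu_t)
  + \E\Big\langle G(Y_t)-A(Y_0)Y_t\,,\ \grad\log\frac{\mu_t}{\nu}(Y_t)
  \Big\rangle .
\end{equation}
Moreover, $\limsup_{t\downarrow0}H_\nu(\mu_t)\le H_\nu(\mu_0)$.
\end{lemma}

We prove this in Section~\ref{sub:debruijn}. In contrast with
\cite[Lemma 2.3]{LE}, there is only one error term. It leads to the following
bound.

\begin{theorem}[KL Bound for Every Step Size]
\label{thm:main}
Suppose Assumptions~\ref{asm:smooth} and~\ref{asm:lsi} hold. For all
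$n,d\ge1$, all $\beta,\eta>0$, every initial law $\rho_0$ and every $k\ge0$,
the algorithm \eqref{eq:algorithm} satisfies
\begin{equation}
  H_\nu(\rho_k)\le e^{-\alpha k\eta}H_\nu(\rho_0)
  + 44\,ndK_2^2\,\frac{\eta}{\alpha}\,.
\end{equation}
\end{theorem}

The proof is completed in Section~\ref{sub:main}. Theorem 2.4 of \cite{LE} is
the same inequality with $45$ in place of $44$, under the additional hypotheses
$d\ge3$, $\beta\ge1$, $K_2\ge1$, $\rho_0\in C^1(M)$ and
\begin{equation}
\label{eq:LEstep}
  \eta\le\min\bigg(\frac{2}{3\alpha}\,,\
  \frac{\alpha}{24K_2\sqrt{(\beta+d)d}}\bigg).
\end{equation}
It is therefore contained in Theorem~\ref{thm:main}, the case $\eta=0$ being
trivial. For an accuracy $\epsilon>0$, the choice
$\eta=\alpha\epsilon/(88ndK_2^2)$ gives $H_\nu(\rho_k)\le\epsilon$ as soon as
$k\ge \frac{88ndK_2^2}{\alpha^2\epsilon}\log\frac{2H_\nu(\rho_0)}{\epsilon}$.

\section{Discussion}
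\label{sec:discussion}

\textbf{Origin of the ingredients}.
The interpolation method comes from \cite{VW}, and its form
\eqref{eq:interpolation} from \cite{LE}. The bound on the mean squared gradient
by the Fisher information is due to Chewi, Erdogdu, Li, Shen and Zhang
\cite{CELSZ}, and Proposition~\ref{prop:small} follows the Euclidean
computation of \cite{CELSZ,BCESZ}. It is classical that geodesics of a
symmetric space are orbits of one-parameter groups of isometries. Freezing a
vector field in a Lie algebra is the basis of Lie group integrators
\cite{CG,MK}, and \cite{BM} uses frozen flows for sampling. Killing fields have
also been used to differentiate averages over balls in Riemannian bandit
optimization \cite{WTHWS}. What we add is the observation that this way of
freezing removes the divergence term of \cite{LE}, the dimension free estimate
\eqref{eq:lipschitz}, and the argument for large steps.

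\vspace{0.2cm}
\noindent
\textbf{The role of large steps}.
If $\alpha\le10$, the hypotheses of \cite{LE} force $\eta K_2\le1/8$, and
Section~\ref{sub:large} can be skipped. Their theorem places no upper bound on
$\alpha$, however, and we include that section in order to cover the whole
range \eqref{eq:LEstep}. It contains our only appeal to a result beyond
calculus on $M$ and basic properties of the heat kernel, namely the Li--Yau
inequality.

\vspace{0.2cm}
\noindent
\textbf{Scope}.
The optimization guarantees of \cite{LE} combine the sampling theorem with two
statements about $\nu$ alone: a suboptimality bound and an estimate of
$\alpha$. See also \cite{CCILPP} for the latter question. We neither use nor
reprove those statements.

\section{Overview of the Proof}
\label{sec:overview}

The gradient step can be written as $\gamma_t(x)=e^{-tA(x)}x$. Since
$e^{-tA(x)}$ is an isometry, rotating the starting point of a Brownian motion
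has the same effect as rotating its endpoint. Given $Y_0=x$, the density of
$Y_t$ thus solves a Fokker--Planck equation with the divergence free drift
$y\mapsto-A(x)y$. One integration by parts gives \eqref{eq:debruijn}.

The drift error equals $(A(Y_t)-A(Y_0))Y_t$, and we show that $A$ is
$2K_2$-Lipschitz. For $tK_2\le1/8$ the error term is then at most half of the
Fisher information plus $44ndK_2^2t$, and the LSI yields the theorem.

For $\eta K_2\ge1/8$ we use only that $\rho_k$ is a mixture of the heat kernels
$p_\eta(z,\cdot)$. For the kernel with the largest KL divergence, the first
order condition in $z$ forces $G$ to be small in mean square. This bounds the
Fisher information of that kernel, and the LSI bounds its KL divergence.

\section{Convergence of the Algorithm - Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Assumptions~\ref{asm:smooth} and~\ref{asm:lsi} are in force throughout this
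section.

\subsection{The Gradient Step as a Rotation}

\begin{lemma}[Frozen Rotation]
\label{lm:rotation}
For all $x,y\in M$ and $t\in\R$, the matrix $e^{-tA(x)}$ acts as an isometry of
$M$, we have $\gamma_t(x)=e^{-tA(x)}x$, and
\begin{equation}
\label{eq:lipschitz}
  |G(y)-A(x)y|\le 2K_2\,d_g(x,y)\,.
\end{equation}
\end{lemma}

\begin{proof}
The blocks of $A(x)$ are skew-symmetric, so those of $e^{-tA(x)}$ are
rotations. Since $G^{(i)}\perp x^{(i)}$, we have
\[
  A^{(i)}x^{(i)}=G^{(i)}\,,\qquad A^{(i)}G^{(i)}=-|G^{(i)}|^2x^{(i)} ,
\]
with everything evaluated at $x$. Hence $t\mapsto e^{-tA^{(i)}}x^{(i)}$ is the
constant speed great circle with initial velocity $-G^{(i)}$, which proves the
formula for $\gamma_t$.

Next we bound the gradient on each single factor:
\begin{equation}
\label{eq:block}
  |G^{(i)}(x)|\le \frac{\pi}{2}K_2\,.
\end{equation}
Move $x^{(i)}$ at unit speed along a great circle in the direction of
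$G^{(i)}(x)$, keeping the other blocks fixed, and let $f(s)$ be the value of
$F$ at time $s$. The function $f'$ is $K_2$-Lipschitz, and it has mean zero on
$[-\pi,\pi]$ because $f$ is periodic. Therefore
$|G^{(i)}(x)|=f'(0)\le\frac1{2\pi}\int_{-\pi}^{\pi}K_2|s|\,ds=\frac\pi2K_2$.

Equip skew-symmetric matrices with the inner product $\frac12\Tr(S^\top S')$
and its norm $\|\cdot\|$, so that
$\langle a\wedge b,\,a'\wedge b'\rangle
=\langle a,a'\rangle\langle b,b'\rangle-\langle a,b'\rangle\langle b,a'\rangle$.
The nonzero singular values of a skew-symmetric matrix come in pairs, so
$\|\cdot\|$ dominates the operator norm. Applying this block by block, with
$|y^{(i)}|=1$, gives
\[
  |G(y)-A(x)y| = \big|\big(A(y)-A(x)\big)y\big|\le\|A(y)-A(x)\|\,.
\]
It remains to show that the derivative $\partial_uA$ along any unit vector
$u\in T_xM$ has norm at most $2K_2$. Put $w:=\nabla_uG$, so that $|w|\le K_2$.
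The ambient derivative $\partial_uG^{(i)}$ differs from $w^{(i)}$ by a multiple
of the normal $x^{(i)}$, and $x^{(i)}\wedge x^{(i)}=0$. Thus
\[
  \partial_uA^{(i)} = w^{(i)}\wedge x^{(i)}+G^{(i)}\wedge u^{(i)} .
\]
The two terms are orthogonal, because $x^{(i)}$ is orthogonal to both $G^{(i)}$
and $u^{(i)}$. By \eqref{eq:block},
\[
  \|\partial_uA\|^2
  \le\sum_{i=1}^n\Big(|w^{(i)}|^2+|G^{(i)}|^2|u^{(i)}|^2\Big)
  \le\Big(1+\frac{\pi^2}{4}\Big)K_2^2\le4K_2^2\,. \qedhere
\]
\end{proof}

\subsection{De Bruijn's Identity with a Frozen Rotation}
\label{sub:debruijn}

\begin{proof}[Proof of Lemma~\ref{lm:debruijn}]
By Lemma~\ref{lm:rotation} and the invariance of the heat kernel, the density
of $Y_t$ given $Y_0=x$ is
\[
  q_t^x(y):=p_t\big(e^{-tA(x)}x,\,y\big)=p_t\big(x,\,e^{tA(x)}y\big)\,.
\]
The Laplacian commutes with isometries, and the field $y\mapsto A(x)y$ is
divergence free because its flow preserves volume. The chain rule therefore
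gives
\[
  \partial_tq_t^x
  =\frac1\beta\Delta q_t^x+\big\langle\grad q_t^x,\,A(x)y\big\rangle
  =\div\Big(\frac1\beta\grad q_t^x+q_t^x\,A(x)y\Big).
\]
For $t>0$ the function $q_t^x(y)$ is positive and smooth in $(t,y)$, with
derivatives jointly continuous in $(t,x,y)$. As $M$ is compact,
$\mu_t=\int q_t^x\,\mu_0(dx)$ is positive and smooth, and we may differentiate
under the integrals. Let $\phi:=\log(\mu_t/\nu)$. Using
$\int\partial_t\mu_t=0$ and integrating by parts, we get
\[
  \partial_tH_\nu(\mu_t)=\int\phi\,\partial_t\mu_t
  =-\frac1\beta\int\langle\grad\mu_t,\grad\phi\rangle
  -\E\big\langle A(Y_0)Y_t,\,\grad\phi(Y_t)\big\rangle\,.
\]
Substituting $\grad\mu_t=\mu_t(\grad\phi-\beta G)$ yields \eqref{eq:debruijn}.

For the last claim we may assume $H_\nu(\mu_0)<\infty$. We use the
decomposition
\begin{equation}
\label{eq:free}
  H_\nu(\mu)=\int\mu\log\mu+\beta\int F\mu+\log\mathcal Z\,.
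\end{equation}
Since $A$ is $C^1$, the map $\gamma_t$ tends to the identity in $C^1$ as
$t\downarrow0$. For small $t$ it is thus a diffeomorphism, and its Jacobian
$j_t$ tends to $1$ uniformly. By Jensen's inequality the heat flow does not
increase $\int\mu\log\mu$, so a change of variables gives
\[
  \int\mu_t\log\mu_t\le\int\mu_0\log\mu_0-\E\log j_t(Y_0)
  =\int\mu_0\log\mu_0+o(1)\,.
\]
Also $\E F(Y_t)\to\E F(Y_0)$, and the claim follows from \eqref{eq:free}.
\end{proof}

\subsection{Bounding the Error for Small Steps}

We record two elementary facts, which will serve for both small and large
steps. First,
\begin{equation}
\label{eq:moment}
  \beta\,\E\, d_g(z,Y)^2\le 5ndt\qquad\text{when } Y\sim p_t(z,\cdot)\,.
\end{equation}
Indeed, the coordinate functions are eigenfunctions of $\Delta$ with eigenvalue
$-d$. So $\E Y=e^{-td/\beta}z$, and
$\E|Y-z|^2=2n(1-e^{-td/\beta})\le2ndt/\beta$. Now use
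$d_g(z,Y)\le\frac\pi2|Y-z|$ and $\pi^2/2\le5$.

Second, let $\mu$ be a smooth positive density. Expanding
$|\grad\log\mu+\beta G|^2$ and integrating the cross term by parts gives
\begin{equation}
\label{eq:fisher}
  I_\nu(\mu)=\frac1\beta\int\frac{|\grad\mu|^2}{\mu}
  +\beta\int|G|^2\mu-2\int(\Delta F)\,\mu\,,
  \qquad\text{where } |\Delta F|\le ndK_2\,.
\end{equation}

\begin{proposition}[Small Steps]
\label{prop:small}
If $0<tK_2\le1/8$, then
\begin{equation}
  \partial_tH_\nu(\mu_t)\le-\alpha H_\nu(\mu_t)+44\,ndK_2^2\,t\,.
\end{equation}
\end{proposition}

\begin{proof}
Write $I:=I_\nu(\mu_t)$, $D:=d_g(Y_0,Y_t)$ and $R:=d_g(\gamma_t(Y_0),Y_t)$.
Apply $\langle a,b\rangle\le\beta|a|^2+\frac1{4\beta}|b|^2$ in
\eqref{eq:debruijn}, and then \eqref{eq:lipschitz}, to obtain
\begin{equation}
\label{eq:young}
  \partial_tH_\nu(\mu_t)\le-\frac34I+4K_2^2\,\beta\,\E D^2 .
\end{equation}
The function $|G|$ is $K_2$-Lipschitz and $tK_2\le1/8$, so
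\[
  D\le t|G(Y_0)|+R\le t|G(Y_t)|+\frac D8+R\,.
\]
Since $(a+b)^2\le3a^2+\frac32b^2$ and $(8/7)^2\le4/3$, it follows that
$D^2\le4t^2|G(Y_t)|^2+2R^2$. By \eqref{eq:fisher} we have
$\beta\,\E|G(Y_t)|^2\le I+2ndK_2$. By \eqref{eq:moment}, applied conditionally
on $Y_0$, we have $\beta\,\E R^2\le5ndt$. Hence
\[
  \beta\,\E D^2\le4t^2I+8ndK_2t^2+10ndt\le4t^2I+11ndt\,.
\]
Because $16K_2^2t^2\le1/4$, inequality \eqref{eq:young} becomes
$\partial_tH_\nu(\mu_t)\le-\frac12I+44ndK_2^2t$. Finally,
$\frac12I\ge\alpha H_\nu(\mu_t)$ by the LSI.
\end{proof}

\subsection{Bounding the Iterates for Large Steps}
\label{sub:large}

The Li--Yau inequality \cite[Theorem 1.1]{LY} states that on a closed
$N$-dimensional manifold with nonnegative Ricci curvature, a positive solution
of $\partial_su=\Delta u$, $s>0$, satisfies
$|\grad u|^2/u^2-\partial_su/u\le N/(2s)$. It applies to $M$ with $N=nd$.
Taking $u$ to be the heat kernel, multiplying by $u$ and integrating at
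$s=\eta/\beta$, we find
\begin{equation}
\label{eq:liyau}
  \frac1\beta\int\frac{|\grad\mu|^2}{\mu}\le\frac{nd}{2\eta}
  \qquad\text{when }\mu=p_\eta(z,\cdot)\,.
\end{equation}

\begin{proposition}[Large Steps]
\label{prop:large}
If $\eta K_2\ge1/8$, then
\begin{equation}
  \max_{z\in M}H_\nu\big(p_\eta(z,\cdot)\big)
  \le34\,ndK_2^2\,\frac\eta\alpha\,.
\end{equation}
\end{proposition}

\begin{proof}
Let $z$ attain the maximum, put $\mu:=p_\eta(z,\cdot)$, and let $Y\sim\mu$. For
$s\in\R$, the point $e^{sA(z)}Y$ has density $p_\eta(e^{sA(z)}z,\cdot)$. An
isometry does not change the first term of \eqref{eq:free}, so
$s\mapsto\E F(e^{sA(z)}Y)$ is maximal at $s=0$. Differentiating gives
$\E\langle G(Y),A(z)Y\rangle=0$. Together with \eqref{eq:lipschitz} and
\eqref{eq:moment}, this orthogonality implies
\[
  \beta\,\E|G(Y)|^2\le\beta\,\E|G(Y)-A(z)Y|^2\le20\,ndK_2^2\eta\,.
\]
By \eqref{eq:fisher}, \eqref{eq:liyau} and $1\le8\eta K_2$,
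\[
  I_\nu(\mu)\le\frac{nd}{2\eta}+20\,ndK_2^2\eta+2ndK_2
  \le(32+20+16)\,ndK_2^2\eta=68\,ndK_2^2\eta\,.
\]
The LSI now gives the stated bound.
\end{proof}

\subsection{Main Result - The KL Bound for Every Step Size}
\label{sub:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $k\ge1$ and $H_\nu(\rho_0)<\infty$. Set
$B:=44ndK_2^2\eta/\alpha$.

Suppose $\eta K_2\le1/8$, and take $\mu_0=\rho_j$ in \eqref{eq:interpolation}.
By Proposition~\ref{prop:small}, the function
$t\mapsto e^{\alpha t}(H_\nu(\mu_t)-B)$ is non-increasing on $(0,\eta]$.
Letting $t\downarrow0$ and using the last part of Lemma~\ref{lm:debruijn}, we
get
\[
  H_\nu(\rho_{j+1})-B\le e^{-\alpha\eta}\big(H_\nu(\rho_j)-B\big)\,.
\]
Iterating over $j=0,\dots,k-1$ gives
$H_\nu(\rho_k)\le e^{-\alpha k\eta}H_\nu(\rho_0)+B$.

Suppose instead $\eta K_2>1/8$. By \eqref{eq:algorithm}, $\rho_k$ is a mixture
of the densities $p_\eta(z,\cdot)$. Since $H_\nu$ is convex,
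Proposition~\ref{prop:large} gives $H_\nu(\rho_k)\le B$.
\end{proof}

\end{document}
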